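\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}

\title{Exact Magnetoconductance Autocorrelation Function\\
for Chaotic Microstructures with\\ Ideal Leads and Unitary Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We calculate the autocorrelation function of the zero--temperature
conductance versus magnetic field for a chaotic microstructure with ideal
leads. The Hamiltonians at the two fields are modelled by correlated matrices
of the Gaussian unitary ensemble, taken at the band center and in the limit of
infinite dimension. For every number $M\ge2$ of channels and every value of
the parameter $t$ (the squared field difference), we prove that the
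autocorrelation function is a product of two explicit double integrals. The
formula reproduces the three terms of the small--$t$ expansion found by
Gossiaux, Pluha\v r and Weidenm\"uller, and establishes the non--analytic
behavior which they suspected: the leading singular term is proportional to
$t^{(M+1)/2}$ for even $M$ and to $t^{(M+1)/2}\ln t$ for odd $M$. We obtain
these results by determining the full joint distribution of the two scattering
matrices. For $t>0$, the eigenphases of their ratio form a determinantal point
process.
\end{abstract}

\newpage

The conductance of a ballistic microstructure fluctuates when an applied
magnetic field is varied. For structures with chaotic classical dynamics, the
autocorrelation function $C$ of these fluctuations has been measured with
leads that carry only a few channels \cite{Mar92}. When time--reversal
symmetry is fully broken and the leads are ideal, random matrix theory
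predicts that the shape of $C$ is fixed by the total number $M$ of channels
and by a parameter $t$ proportional to the square of the field difference.

For $M\gg1$, semiclassical theory \cite{Jal90} and the supersymmetry method
\cite{Efe95,Fra95} give a squared Lorentzian in the field difference. The
case of few channels is harder because $C$ involves four elements of the
scattering matrix. Gossiaux, Pluha\v r and Weidenm\"uller \cite{GPW},
referred to as GPW, wrote $C$ as a graded integral over 32 variables and
extracted the terms of order $t^0$, $t^1$ and $t^2$. They noticed that the
coefficients of order higher than $M/2$ diverge. From this fact and from a
simulation for $M=2$ they inferred that $C$ is probably not analytic at $t=0$.

Exact results for finite $M$ are available for several related quantities.
They include the parametric correlation of two elements of the scattering
matrix \cite{Mac94}, the parametric correlations of phase shifts and time
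delays \cite{Fyo97}, and the distributions of first parametric derivatives of
the scattering matrix \cite{BFB99} and of the conductance \cite{Bro97}. Higher
correlations in energy have been studied with the help of characters and
series expansions \cite{Nov16}. A recent review is Ref.~\cite{Fyo26}. We are
not aware of an earlier calculation of $C$ for finite $M$ and all $t$, or of
a determination of its singularity.

In this paper we solve both problems for the model of GPW. We first find the
joint distribution of the scattering matrices $S^{(1)}$ and $S^{(2)}$ at the
two fields (Theorem~\ref{th-joint}). It determines all correlation functions
involving these two fields. In particular, it implies that $C$ is proportional
to $|\overline{\tr U}|^2-|\overline{\det U}|^2$, where
$U=S^{(1)\dagger}S^{(2)}$ and the bar is the ensemble average. This yields the
closed formula (\ref{main}) for $C$ (Theorem~\ref{th-main}). From the formula
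we obtain every existing Taylor coefficient at $t=0$ and the leading singular
term (Theorem~\ref{th-small}).

We do not use graded integrals. The perturbation caused by the field is
replaced by one of finite rank, and the error is controlled by Lindeberg's
exchange method \cite{Cha06}. This leads to a stub model of the kind
introduced by Brouwer and Beenakker \cite{Bro96}, see also Ref.~\cite{Pol03}.
Closing the stub is a map between unitary groups which was studied by Neretin
\cite{Ner02}. Its interplay with powers of the characteristic polynomial
underlies Olshanski's harmonic analysis on the infinite--dimensional unitary
group \cite{Ols03}, and we borrow these functions and their character
expansion from his work. We need them in the limit of vanishing exponent; for
the representation theory at integer exponents, see Ref.~\cite{Osi12}. The
determinant formula which we find for averaged characters is of the type
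called Giambelli compatibility in Ref.~\cite{BOS06}.

Section~\ref{formulation} defines the model and quotes the two results on
random matrices which we use without proof. The reduction to the stub model is
carried out in Section~\ref{reduction}, and that model is solved in
Section~\ref{integration}. The joint distribution and the autocorrelation
function follow in Section~\ref{correlation}. Section~\ref{asymptotics} deals
with limiting cases, and Section~\ref{conclusions} gives a summary. Three
auxiliary calculations are deferred to the Appendices.

\section{Formulation of the Problem}
\label{formulation}

Throughout, a bar denotes the ensemble average and a star complex conjugation.
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the
operator norm of a matrix, and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm.
Haar measures are normalized to unity.

\subsection{The Model}
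\label{model}

By a GUE matrix we mean a Hermitean Gaussian matrix $H$ of dimension $N$ with
mean zero and
$\overline{H_{\mu\nu}H_{\mu'\nu'}}=N^{-1}\delta_{\mu\nu'}\delta_{\mu'\nu}$.
The Hamiltonians at the two fields are
\begin{equation}
H^{(1)}=H^{(I)}-\sqrt{t/N}\,H^{(II)},\qquad
H^{(2)}=H^{(I)}+\sqrt{t/N}\,H^{(II)},
\label{hamiltonians}
\end{equation}
with independent GUE matrices $H^{(I)}$, $H^{(II)}$ and $t\ge0$. The two leads
carry $M_1\ge1$ and $M_2\ge1$ channels, and $M=M_1+M_2$. Ideal coupling is
described by a fixed $N\times M$ matrix $w$ with $w^\dagger w=1$. At the band
center, the scattering matrix belonging to a Hamiltonian $H$ is
\begin{equation}
S[H]=1+2i\,w^\dagger(H-iww^\dagger)^{-1}w=\frac{1+iK}{1-iK},\qquad
K=w^\dagger H^{-1}w .
\label{smatrix}
\end{equation}
We put $S^{(r)}=S[H^{(r)}]$ for $r=1,2$. With $P_1$ and $P_2$ the projectors
onto the channels of the two leads, the Landauer conductance, including spin,
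is
\begin{equation}
g^{(r)}=2\tr\bigl(P_1S^{(r)}P_2S^{(r)\dagger}\bigr).
\label{landauer}
\end{equation}
We wish to calculate
\begin{equation}
C(t)=\lim_{N\to\infty}\Bigl(\overline{g^{(1)}g^{(2)}}
-\overline{g^{(1)}}\;\overline{g^{(2)}}\Bigr)
\label{defC}
\end{equation}
for fixed $t$, $M_1$ and $M_2$. The existence of the limit is part of what we
prove. For $M_1=M_2$ this is the function $C(t,M)$ of GPW, with the same
normalization of $t$.

It is convenient to single out the first Hamiltonian. With $a=\sqrt{t/N}<1$,
the matrices $H=(H^{(I)}-aH^{(II)})/\sqrt{1+a^2}$ and
$H'=(aH^{(I)}+H^{(II)})/\sqrt{1+a^2}$ are independent GUE matrices. Writing
$V=\sqrt N H'$, we have
\[
H^{(1)}=\sqrt{1+a^2}\,H,\qquad
H^{(2)}=\frac{1-a^2}{\sqrt{1+a^2}}\Bigl(H+\frac{\sqrt\tau}{N}V\Bigr),\qquad
\tau=\frac{4t}{(1-t/N)^2}.
\]
Since $S=\exp(2i\arctan K)$, we have $\|S[\sigma H]-S[H]\|\le|\ln\sigma|$ for
$\sigma>0$. The scalar prefactors tend to one and can thus be dropped. From
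now on,
\begin{equation}
S^{(1)}=S[H],\qquad S^{(2)}=S[H+\sqrt\tau\,V/N],\qquad
\tau\to4t\quad(N\to\infty).
\label{pair}
\end{equation}

\subsection{Two Properties of the GUE}
\label{known}

The first result which we need is due to Aizenman, Peled, Schenker, Shamis and
Sodin (Ref.~\cite{Aiz17}, Theorem~1). There is a constant $c_0$ such that for
a GUE matrix $H$ of any dimension $N$, any fixed Hermitean matrix $A$, any
fixed unit vector $e$ and any $y\ge1$,
\begin{equation}
\mathrm{Prob}\bigl(\|(H+A)^{-1}e\|\ge y\sqrt N\bigr)\le c_0/y .
\label{wegner}
\end{equation}

The second result is due to Fyodorov, Khoruzhenko and Nock (Ref.~\cite{FKN13},
Propositions 1 and 2). Let $L$ be fixed, and let $\hat w$ be an $N\times L$
matrix of independent centered complex Gaussian elements with variance $1/N$,
independent of $H$. Then $\hat K=\hat w^\dagger H^{-1}\hat w$ converges in
distribution, for $N\to\infty$, to the Hermitean matrix with density
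proportional to $\det(1+\hat K^2)^{-L}$. Equivalently,
\begin{equation}
\hat S=\frac{1+i\hat K}{1-i\hat K}\quad
\mbox{becomes Haar distributed on }\UU(L).
\label{cue}
\end{equation}
The same then holds for every $\hat w$ which is independent of $H$ and obeys
$\hat w^\dagger\hat w\to1$ in probability. Indeed, by the unitary invariance
of the GUE, $\hat K$ is distributed like the upper left $L\times L$ block of
$H^{-1}$, multiplied on both sides by $(\hat w^\dagger\hat w)^{1/2}$.

\subsection{Characters}
\label{characters}

We label the irreducible representations $\pi_l$ of $\UU(M)$ by sequences
$l=(l_0,\dots,l_{M-1})$ of strictly increasing integers. For a matrix $Z$ with
eigenvalues $z_1,\dots,z_M$, Weyl's formulas for character and dimension are
\begin{equation}
\chi_l(Z)=\frac{\det[z_c^{\,l_j}]}{\Delta(z)},\qquad
d_l=\frac{\Delta(l)}{\Delta(o)} .
\label{weyl}
\end{equation}
Here $\Delta(z)=\det[z_c^{\,j}]$ is the Vandermonde determinant, and
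$o=(0,1,\dots,M-1)$ labels the trivial representation. The first formula
extends $\chi_l$ to an antisymmetric function of $l\in\mathbb Z^M$. Complex
conjugation replaces the set $\{l_j\}$ by $\{M-1-l_j\}$.

For $p\ge0$ and $0\le q\le M-1$, the hook $(p|q)$ is the label obtained from
$o$ by removing $M-1-q$ and appending $M+p$. Its character is the Schur
function of the partition $(p+1,1^q)$, and
\begin{equation}
d_{(p|q)}=\frac{\cN^M_{pq}}{p+q+1},\qquad
\cN^M_{pq}=\frac{(M+p)!}{p!\,q!\,(M-1-q)!}.
\label{hookdim}
\end{equation}
In particular, $\chi_{(0|0)}=\tr$ and $\chi_{(0|M-1)}=\det$. With each hook we
associate the weight
\begin{equation}
\mu^M_{pq}(x,y)=\frac{(x-1)^p}{x^{M+1+p}}\;
\frac{(1-y)^q\,y^{M-1-q}}{x-y},\qquad x>1,\quad 0<y<1 .
\label{weight}
\end{equation}
We abbreviate $\int_1^\infty\dd x\int_0^1\dd y$ by $\iint$. In
Appendix~\ref{app-int} we show that
\begin{equation}
\iint\mu^M_{pq}=\frac1{(p+q+1)\,\cN^M_{pq}} .
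\label{norm}
\end{equation}

\section{Reduction to the Circular Ensemble}
\label{reduction}

\subsection{Perturbations of Finite Rank}
\label{finiterank}

Let $u,v\in\mathbb C^N$ be independent standard complex Gaussian vectors. The
matrix $T=uv^\dagger+vu^\dagger$ has a symmetric distribution and obeys
$\overline{T_{\mu\nu}T_{\mu'\nu'}}=2\delta_{\mu\nu'}\delta_{\mu'\nu}$. We take
copies $T_j$, independent of each other and of $H$, and put
\begin{equation}
A_R=\kappa\sum_{j=1}^RT_j,\qquad \kappa^2=\frac{\tau}{2R}.
\label{AR}
\end{equation}
For fixed $N$, the central limit theorem shows that $A_R$ tends in
distribution to $\sqrt\tau\,V$ as $R\to\infty$. We need a version of this
statement which is uniform in $N$.

Let $\Psi$ be a polynomial in the elements of two $M\times M$ matrices and in
their complex conjugates, and let $\tau\le\tau_0$. In this subsection,
constants $c$ may depend on $\Psi$, $M$ and $\tau_0$, and constants $c_\eta$
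also on the parameter $\eta$ introduced next. They never depend on $N$ or $R$.

We first add an absorption $0<\eta\le1$. For Hermitean $A$ we define
\begin{equation}
G=(NH+A-i\eta-iNww^\dagger)^{-1},\qquad S_\eta(A)=1+2iNw^\dagger Gw ,
\end{equation}
so that $S_0(A)=S[H+A/N]$. We have $S_\eta=2(1-iK_\eta)^{-1}-1$, where
$K_\eta=Nw^\dagger(NH+A-i\eta)^{-1}w$ has non--negative imaginary part. Hence
$\|S_\eta\|\le1$ and $\|(1-iK_\eta)^{-1}\|\le1$, and
\[
\|S_\eta-S_0\|\le2\|K_\eta-K_0\|\le\frac{2\eta}{N}\,\|(H+A/N)^{-1}w\|^2 .
\]
We apply Eq.~(\ref{wegner}) with $y=\eta^{-1/3}$ to each column of $w$. For
every random $A$ independent of $H$, the averages
$E_\eta(A)=\overline{\Psi(S[H],S_\eta(A))}$ then satisfy
\begin{equation}
|E_\eta(A)-E_0(A)|\le c\,\eta^{1/3}.
\label{eta}
\end{equation}
For later use we note that $(G-G^\dagger)/2i$ equals both
$G(\eta+Nww^\dagger)G^\dagger$ and $G^\dagger(\eta+Nww^\dagger)G$. Since
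$\|Nw^\dagger Gw\|\le1$, it follows that
\begin{equation}
N\|Gw\|^2\le\frac1\eta,\qquad N\|G^\dagger w\|^2\le\frac1\eta,\qquad
\|G\|_{HS}^2\le\frac{|\tr G|}{\eta}.
\label{ward}
\end{equation}

We now compare $A_R$ with $A_{2R}$. The latter is obtained in $R$ steps, each
of which replaces one term $\kappa T$ by $\kappa(T'+T'')/\sqrt2$, with new
independent copies $T'$, $T''$. Consider one step, and let $A$ be the sum of
the $R-1$ terms which stay unchanged. The old and the new term have the same
first and second moments. Both have the form $\delta A=\kappa YJY^\dagger$,
where $Y$ is an $N\times4$ standard complex Gaussian matrix independent of $H$
and $A$, and $J$ is a fixed Hermitean matrix with $\|J\|\le1$. We put
\[
\gamma=\sqrt Nw^\dagger GY,\quad \gamma'=\sqrt NY^\dagger Gw,\quad
\Gamma=Y^\dagger GY,\quad \xi=\|\gamma\|+\|\gamma'\|+\|\Gamma\| .
\]

Every moment of $\xi$ is bounded uniformly in $N$ and $R$. To see this, we
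note that $A$ is a sum of independent symmetric terms, each with
Hilbert--Schmidt norm at most $\kappa\|Y\|^2_{HS}$ for its own Gaussian matrix
$Y$. Khintchine's inequality and $R\kappa^2\le\tau_0/2$ show that all moments
of $\|A\|_{HS}/N$ are uniformly bounded. By Appendix~\ref{app-trace}, so are
all moments of $|\tr G|$. For given $G$, the elements of $\gamma$ and
$\gamma'$ are centered Gaussian variables with variance at most $1/\eta$. The
elements of $\Gamma-(\tr G)1_4$ are centered quadratic polynomials in Gaussian
variables with variance $\|G\|_{HS}^2$, so that their $k$th moments are
bounded by multiples of $\|G\|_{HS}^k$. Eq.~(\ref{ward}) completes the
argument.

For $\kappa\xi\le1/2$, the resolvent identity gives
$S_\eta(A+\delta A)-S_\eta(A)=-2i\kappa\gamma J(1+\kappa\Gamma J)^{-1}\gamma'$.
Therefore
\begin{equation}
S_\eta(A+\delta A)=S_\eta(A)-2iNw^\dagger G\,\delta A\,Gw
+2iNw^\dagger G\,\delta A\,G\,\delta A\,Gw+\mathcal R
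\label{taylor}
\end{equation}
with $\|\mathcal R\|\le c\kappa^3(1+\xi)^4$. The same bound holds for
$\kappa\xi>1/2$, because always
$\|\mathcal R\|\le2+2\kappa\xi^2+2\kappa^2\xi^3$. We insert
Eq.~(\ref{taylor}) in $\Psi$. The result is a polynomial of degree two in the
elements of $\delta A$, with coefficients that depend only on $H$ and $A$,
plus a remainder bounded by $c\kappa^3(1+\xi)^c$. The polynomial has the same
average for the old and the new term. One step thus changes $E_\eta$ by at
most $c_\eta\kappa^3$, and
\[
|E_\eta(A_R)-E_\eta(A_{2R})|\le c_\eta R^{-1/2}.
\]
We sum this inequality over $R,2R,4R,\dots$ and use the central limit theorem
at fixed $N$. With Eq.~(\ref{eta}), we obtain
\[
|E_0(A_R)-E_0(\sqrt\tau\,V)|\le c\,\eta^{1/3}+c_\eta R^{-1/2}.
\]
Since $\eta$ is arbitrary, we have proved the following.

\begin{proposition}
\label{pr-rank}
For every polynomial $\Psi$, the difference between the averages of
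$\Psi(S[H],S[H+A_R/N])$ and of $\Psi(S[H],S[H+\sqrt\tau\,V/N])$ tends to zero
as $R\to\infty$, uniformly in $N$ and in $\tau\le\tau_0$.
\end{proposition}

\subsection{The Stub}
\label{stub}

We now keep $R$ fixed and put $n=2R$, $L=M+n$. With $e_\pm=(u\pm v)/\sqrt2$ we
have $T=e_+e_+^\dagger-e_-e_-^\dagger$. Thus
$A_R/N=w'\hat\kappa w'^\dagger$, where $w'$ is an $N\times n$ matrix of
independent complex Gaussian elements with variance $1/N$, and
$\hat\kappa=\mathrm{diag}(\kappa,-\kappa,\dots,\kappa,-\kappa)$. We regard the
columns of $w'$ as $n$ additional channels. The matrix $\hat w=(w,w')$ obeys
$\hat w^\dagger\hat w\to1$ in probability, so that (\ref{cue}) applies.

We divide matrices of dimension $L$ into blocks of dimensions $M$ and $n$ and
define
\begin{equation}
\cS(\hat S)=\hat S_{11}-\hat S_{12}(1+\hat S_{22})^{-1}\hat S_{21}.
\label{closing}
\end{equation}
If $a^{\rm out}=\hat Sa^{\rm in}$ and $a_2^{\rm in}=-\rho\,a_2^{\rm out}$ with
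$\rho\in\UU(n)$, elimination of the second components gives
$a_1^{\rm out}=\cS(\hat S(1\oplus\rho))\,a_1^{\rm in}$. In particular, $\cS$
takes values in $\UU(M)$. It is defined and continuous almost everywhere on
$\UU(L)$.

The $K$--matrix of the perturbed Hamiltonian is
\[
w^\dagger(H+w'\hat\kappa w'^\dagger)^{-1}w
=\hat K_{11}-\hat K_{12}(1+\hat\kappa\hat K_{22})^{-1}\hat\kappa\hat K_{21}.
\]
It maps $\zeta_1$ to $(\hat K\zeta)_1$ for the vectors $\zeta\in\mathbb C^L$
which obey $\zeta_2+\hat\kappa(\hat K\zeta)_2=0$. In terms of
$a^{\rm in}=(1-i\hat K)\zeta$ and $a^{\rm out}=(1+i\hat K)\zeta$, this
constraint reads
$(1+i\hat\kappa)a_2^{\rm in}+(1-i\hat\kappa)a_2^{\rm out}=0$. Hence, almost
surely,
\begin{equation}
S[H]=\cS(\hat S),\qquad S[H+A_R/N]=\cS\bigl(\hat S(1\oplus\rho)\bigr),\qquad
\rho=\frac{1-i\hat\kappa}{1+i\hat\kappa}.
\label{stubpair}
\end{equation}
For $N\to\infty$, this pair converges in distribution to the pair given by the
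same formulas with $\hat S$ Haar distributed and $\kappa^2=2t/R$.

\section{Integration over the Unitary Group}
\label{integration}

In this section $n\ge1$ and $\rho\in\UU(n)$ are arbitrary, $\hat S$ is Haar
distributed on $\UU(L)$, and
\[
S_1=\cS(\hat S),\qquad S_2=\cS\bigl(\hat S(1\oplus\rho)\bigr),\qquad
U_\rho=S_1^\dagger S_2 .
\]
For $Z,Z'\in\UU(M)$, the substitution
$\hat S\to(Z\oplus1)\hat S(Z'\oplus1)$ maps $(S_1,S_2)$ to
$(ZS_1Z',ZS_2Z')$. Therefore $S_1$ is Haar distributed and independent of
$U_\rho$, and the distribution of $U_\rho$ is invariant under conjugation.
(For the Hamiltonian model, an invariance of this kind was found in
Ref.~\cite{BFB99}.) The distribution of the pair is thus fixed by the averages
$\overline{\chi_l(U_\rho)}$, which we now calculate.

\subsection{The Auxiliary Weight}
\label{auxiliary}

For $0<\varepsilon<1$ we put $f_L(\hat S)=|\det(1+\hat S)|^{2\varepsilon}$.
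Its expansion in the characters $\chi_k$ of $\UU(L)$ is \cite{Ols03}
\begin{equation}
f_L=\sum_kd_k\,b_L(k)\,\chi_k,\qquad
b_L(k)=b_L(o)\prod_{j=0}^{L-1}\frac{\omega_L(k_j)}{\omega_L(j)},
\label{expansion}
\end{equation}
where $b_L(o)=\int f_L$ and
\begin{equation}
\omega_L(m)=\frac1{\Gamma(1+\varepsilon+m)\,\Gamma(L+\varepsilon-m)} .
\label{omega}
\end{equation}
A short derivation is given in Appendix~\ref{app-char}. The numbers
$\omega_L(m)$, $m\in\mathbb Z$, are real and different from zero. By the
reflection formula, $\omega_L(m)=O(|m|^{-L-2\varepsilon})$ for large $|m|$. We
shall also need the convolution square
\begin{equation}
\Theta(X)=\int\dd\hat S\,f_L(\hat S)f_L(\hat SX)
=\sum_kd_k\,b_L(k)^2\,\chi_k(X),\qquad X\in\UU(L).
\label{theta}
\end{equation}
This series converges absolutely and uniformly, since
$\sum_kd_k^2b_L(k)^2=\int f_L^2$.

The formula for the determinant of a block matrix gives, for $Z\in\UU(M)$,
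\[
\det\bigl(1+\hat S(Z^{-1}\oplus1)\bigr)
=\det(1+\hat S_{22})\,\det\bigl(1+\cS(\hat S)Z^{-1}\bigr).
\]
We use Eq.~(\ref{expansion}) for $f_M$ and the orthogonality relations, and
find
\begin{equation}
\int\dd Z\,f_L\bigl(\hat S(Z^{-1}\oplus1)\bigr)\,\pi_l(Z)
=|\det(1+\hat S_{22})|^{2\varepsilon}\,b_M(l)\,\pi_l\bigl(\cS(\hat S)\bigr).
\label{transform}
\end{equation}
The left--hand side no longer contains the nonlinear map $\cS$. We multiply
the adjoint of Eq.~(\ref{transform}) by the same equation for
$\hat S(1\oplus\rho)$, with integration variable $Z'$, take the trace, and
integrate over $\hat S$. On the left this gives the integral of
$\chi_l(ZZ'^{-1})^*\,\Theta(ZZ'^{-1}\oplus\rho)$ over $Z$ and $Z'$. Hence
\begin{align}
I_\varepsilon(l)&:=\int\dd\hat S\;
|\det(1+\hat S_{22})\det(1+\hat S_{22}\rho)|^{2\varepsilon}\,\chi_l(U_\rho)
\nonumber\\
&\phantom{:}=\frac1{b_M(l)^2}\int\dd Z\,\chi_l(Z)^*\,\Theta(Z\oplus\rho).
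\label{master}
\end{align}
By bounded convergence in the first line,
$I_\varepsilon(l)\to\overline{\chi_l(U_\rho)}$ for $\varepsilon\to0$. We
evaluate the second line in two ways.

\subsection{The Determinant Formula}
\label{determinant}

We insert Eqs.~(\ref{weyl}) and (\ref{expansion}) in Eq.~(\ref{theta}) and
apply the Cauchy--Binet formula. If $X$ has distinct eigenvalues
$x_1,\dots,x_L$, then
\begin{equation}
\Theta(X)=\mathrm{const}\cdot\frac{\det[\vartheta_j(x_c)]}{\Delta(x)},\qquad
\vartheta_j(x)=\sum_{m\in\mathbb Z}m^j\,\omega_L(m)^2\,x^m,
\label{thetadet}
\end{equation}
with $j=0,\dots,L-1$. The decay of $\omega_L$ shows that the $\vartheta_j$ are
continuously differentiable on the unit circle.

Assume for the moment that the eigenvalues $\rho_1,\dots,\rho_n$ of $\rho$ are
distinct. Vanishing at these points imposes $n$ linear conditions. We can
therefore pass to $L$ linear combinations $\tilde\vartheta_j$, by an
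invertible transformation, such that
$\tilde\vartheta_0,\dots,\tilde\vartheta_{M-1}$ vanish at all $\rho_i$. For
$X=Z\oplus\rho$ the determinant in Eq.~(\ref{thetadet}) becomes block
triangular, and
\[
\Theta(Z\oplus\rho)=\mathrm{const}\cdot\frac{\det[u_j(z_c)]}{\Delta(z)},
\qquad u_j(z)=\frac{\tilde\vartheta_j(z)}{\prod_i(z-\rho_i)},\quad
j=0,\dots,M-1 .
\]
The constant now depends on $\rho$, and the functions $u_j$ are bounded. Let
$\hat u_j(m)$ be their Fourier coefficients. Weyl's integration formula and
Andr\'eief's identity turn Eq.~(\ref{master}) into
\begin{equation}
I_\varepsilon(l)=\mathrm{const}\cdot
\det\bigl[\hat u_j(l_i)/\omega_M(l_i)^2\bigr]_{i,j=0}^{M-1},
\end{equation}
with a constant independent of $l$. Both sides are antisymmetric in $l$.

We denote by $o[j\!\to\!m]$ the sequence $o$ with the entry $j$ replaced by
$m$. Since $I_\varepsilon(o)>0$, Cramer's rule gives
\[
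\frac{I_\varepsilon(l)}{I_\varepsilon(o)}
=\det\Bigl[\frac{I_\varepsilon(o[j\!\to\!l_i])}{I_\varepsilon(o)}\Bigr].
\]
By the continuity of $\Theta$, this identity holds for all $\rho$. For
$\varepsilon\to0$ it becomes
\begin{equation}
\overline{\chi_l(U_\rho)}=\det[a_j(l_i)]_{i,j=0}^{M-1},
\label{giambelli}
\end{equation}
with $a_j(m)=\overline{\chi_{o[j\to m]}(U_\rho)}$. After reordering, the label
$o[j\!\to\!m]$ is a hook if $m\ge M$, and the complex conjugate of a hook if
$m<0$. With $\varphi_{pq}=\overline{\chi_{(p|q)}(U_\rho)}$ we thus have
\begin{gather}
a_j(m)=\delta_{jm}\quad(0\le m\le M-1),\nonumber\\
a_{M-1-q}(M+p)=(-1)^q\varphi_{pq},\qquad
a_q(-1-p)=(-1)^q\varphi_{pq}^* .
\label{entries}
\end{gather}
It remains to find $\varphi_{pq}$.

\subsection{The Hook Averages}
\label{hooks}

We now insert the series (\ref{theta}) in Eq.~(\ref{master}) directly:
\begin{equation}
I_\varepsilon(l)=\sum_kd_k\,\frac{b_L(k)^2}{b_M(l)^2}\,\chi_{k/l}(\rho),
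\qquad
\chi_{k/l}(\rho)=\int\dd Z\,\chi_l(Z)^*\chi_k(Z\oplus\rho).
\label{branching}
\end{equation}
The function $\chi_{k/l}$ is the character of $\UU(n)$ on the multiplicity
space of $\pi_l$ in $\pi_k$. In particular,
$|\chi_{k/l}(\rho)|\le\chi_{k/l}(1)$.

Let $l=(p|q)$. We first consider only the terms where $k=(P|Q)$ is a hook of
$\UU(L)$. Then $\chi_{k/l}$ is a skew Schur function. It vanishes unless
$P\ge p$ and $Q\ge q$, and in that case the skew diagram consists of a row and
a separate column. Thus
\[
\chi_{k/l}(\rho)=h_{P-p}(\rho)\,e_{Q-q}(\rho),
\]
where $h$ and $e$ are the complete and the elementary symmetric polynomials in
the eigenvalues of $\rho$. For $\varepsilon\to0$ we have $b_L(o)\to1$,
$|\omega_L(L+P)|/\varepsilon\to P!/(L+P)!$ and
$\omega_L(L-1-Q)\to1/(Q!\,(L-1-Q)!)$. Hence
$|b_L(k)|/\varepsilon\to1/\cN^L_{PQ}$, and likewise
$|b_M(l)|/\varepsilon\to1/\cN^M_{pq}$. With Eqs.~(\ref{hookdim}) and
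(\ref{norm}),
\begin{equation}
d_k\,\frac{b_L(k)^2}{b_M(l)^2}\;\longrightarrow\;
\frac{(\cN^M_{pq})^2}{(P+Q+1)\,\cN^L_{PQ}}
=(\cN^M_{pq})^2\iint\mu^L_{PQ}.
\label{hooklimit}
\end{equation}
These limits can be summed. Eq.~(\ref{weight}) shows that
\[
\mu^L_{PQ}=\mu^M_{pq}\;\frac{y^n}{x^n}\,
\Bigl(\frac{x-1}x\Bigr)^{P-p}\Bigl(\frac{1-y}y\Bigr)^{Q-q}.
\]
The generating functions of $h$ and $e$ then give
\begin{equation}
\sum_{P\ge p}\;\sum_{Q=q}^{q+n}\mu^L_{PQ}\,h_{P-p}\,e_{Q-q}
=\mu^M_{pq}\,\Phi_\rho,\qquad
\Phi_\rho(x,y)=\frac{\det(y+(1-y)\rho)}{\det(x+(1-x)\rho)}.
\label{Phi}
\end{equation}
For $\rho=1$ all terms are non--negative and $\Phi_\rho=1$, and these terms
dominate those for general $\rho$. Sum and integral can therefore be
interchanged.

It remains to show that the other labels $k$ do not contribute, and that the
limit $\varepsilon\to0$ may be taken term by term. Let
$\nu_\varepsilon(k)\ge0$ be the terms of the series (\ref{branching}) for
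$\rho=1$. Let $\nu_0(k)$ be their limit if $k$ is a hook, and zero otherwise.
Since $U_\rho=1$ for $\rho=1$, we have $\sum_k\nu_\varepsilon(k)\to d_l$. On
the other hand, Eqs.~(\ref{Phi}), (\ref{norm}) and (\ref{hookdim}) give
$\sum_k\nu_0(k)=(\cN^M_{pq})^2\iint\mu^M_{pq}=d_l$. Therefore
\[
\sum_k|\nu_\varepsilon-\nu_0|=\sum_k(\nu_\varepsilon-\nu_0)
+2\sum_k\max(\nu_0-\nu_\varepsilon,0)\;\longrightarrow\;0,
\]
the last sum by dominated convergence. Because
$|\chi_{k/l}(\rho)|\le\chi_{k/l}(1)$, this settles both points for every
$\rho$. The stub model is thereby solved.

\begin{proposition}
\label{pr-stub}
For every $\rho\in\UU(n)$, the averages of all characters of $U_\rho$ are
given by Eqs.~(\ref{giambelli}) and (\ref{entries}) with
\begin{equation}
\varphi_{pq}=(\cN^M_{pq})^2\iint\mu^M_{pq}(x,y)\,\Phi_\rho(x,y).
\label{hookstub}
\end{equation}
\end{proposition}

\section{The Correlation Function}
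\label{correlation}

\subsection{Joint Distribution of the Scattering Matrices}
\label{joint}

We take the matrix $\rho$ of Eq.~(\ref{stubpair}) with $\kappa^2=2t/R$. Its
eigenvalues form $R$ complex conjugate pairs. With
$\delta=4\kappa^2/(1+\kappa^2)$,
\[
\Phi_\rho(x,y)=\Bigl(\frac{1-\delta\,y(1-y)}{1+\delta\,x(x-1)}\Bigr)^R .
\]
This function lies between 0 and 1. For $R\to\infty$ it tends to
$e^{-8tD}$, where
\begin{equation}
D=x(x-1)+y(1-y)=(x-y)(x+y-1).
\end{equation}
By dominated convergence, the hook averages (\ref{hookstub}) tend to
\begin{equation}
\varphi_{pq}(t)=(\cN^M_{pq})^2\iint\mu^M_{pq}(x,y)\,e^{-8tD}.
\label{hookfinal}
\end{equation}
By Eq.~(\ref{giambelli}), the averages of all characters converge. Hence
$U_\rho$ converges in distribution to a conjugation invariant random matrix
$U$, and $(S_1,S_2)$ converges to $(S,SU)$, with $S$ Haar distributed and
independent of $U$. So far the limit $N\to\infty$ was taken before
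$R\to\infty$. Proposition~\ref{pr-rank} allows us to reverse the order for
every polynomial $\Psi$, and polynomials are dense in the continuous functions
on $\UU(M)\times\UU(M)$. Thus the pair (\ref{pair}) converges in distribution
to $(S,SU)$.

For $t>0$ we can pass from the characters to the density. We have
$\cN^M_{pq}=O(p^M)$ and $\mu^M_{pq}\le e^{-p/x}\mu^M_{0q}$. Splitting the
integral (\ref{hookfinal}) at $x=p^{1/3}$ shows that $\varphi_{pq}(t)$
decreases faster than any power of $p$. The series
$\sum_l\overline{\chi_l(U)}\,\chi_l^*$ therefore converges absolutely and
uniformly, and represents the density of $U$. Both the density and the
coefficients are real, so the star can be dropped. The Cauchy--Binet formula
then sums the series, and we arrive at the following result.

\begin{theorem}
\label{th-joint}
In the model (\ref{hamiltonians}), (\ref{smatrix}), let $M$ and $t\ge0$ be
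fixed. For $N\to\infty$, the pair $(S^{(1)},S^{(2)})$ converges in
distribution to $(S,SU)$, where $S$ is Haar distributed on $\UU(M)$, and $U$
is independent of $S$ and conjugation invariant. The averages of the
characters of $U$ are given by Eqs.~(\ref{giambelli}) and (\ref{entries}) with
the values (\ref{hookfinal}). For $t>0$, the density of $U$ with respect to
Haar measure is, in terms of the eigenvalues $z_c$,
\begin{equation}
\frac{\det[\psi_j(z_c)]}{\det[z_c^{\,j}]},\qquad
\psi_j(z)=\sum_{m\in\mathbb Z}a_j(m)\,z^m,\quad j=0,\dots,M-1 .
\label{density}
\end{equation}
\end{theorem}

By Weyl's integration formula, the joint density of the eigenphases of $U$ is
proportional to $\det[\psi_j(z_c)]\det[z_c^{-j}]$. The two families of
functions are biorthogonal by the first line of Eq.~(\ref{entries}). For
$t>0$, the eigenphases thus form a determinantal point process with kernel
$(2\pi)^{-1}\sum_j\psi_j(z)\,z'^{-j}$.

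\subsection{The Conductance}
\label{conductance}

The conductance involves only the adjoint representation
$Y\mapsto UYU^\dagger$ on traceless matrices. It has dimension $M^2-1$,
character $\chi_{\rm ad}=|\tr U|^2-1$, and label $(-1,1,2,\dots,M-2,M)$. By
Schur's lemma,
$\overline{UYU^\dagger}=Y\,\overline{\chi_{\rm ad}(U)}/(M^2-1)$ for traceless
$Y$. For traceless Hermitean $X,Y,X',Y'$, Theorem~\ref{th-joint} and the
orthogonality relations thus give
\begin{multline}
\lim_{N\to\infty}\overline{\tr(XS^{(1)}YS^{(1)\dagger})\,
\tr(X'S^{(2)}Y'S^{(2)\dagger})}\\
=\frac{\tr(XX')\,\tr(YY')}{(M^2-1)^2}\;\overline{\chi_{\rm ad}(U)} .
\label{fourpoint}
\end{multline}
We put $X=X'=P_1-M_1/M$ and $Y=Y'=P_2-M_2/M$. Then $\tr X^2=\tr Y^2=M_1M_2/M$,
and Eq.~(\ref{landauer}) reads $g=2M_1M_2/M+2\tr(XSYS^\dagger)$. The second
term has mean zero for Haar distributed $S$.

For the adjoint label, all rows of the determinant (\ref{giambelli}) but the
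first and the last are unit vectors. What remains is
\begin{equation}
\overline{\chi_{\rm ad}(U)}=\varphi_{00}(t)^2-\varphi_{0,M-1}(t)^2
=\bigl|\overline{\tr U}\bigr|^2-\bigl|\overline{\det U}\bigr|^2 .
\label{pluecker}
\end{equation}
We have $\cN^M_{00}=\cN^M_{0,M-1}=M$. We substitute $y\to1-y$ in
$\varphi_{0,M-1}$, which leaves $D$ unchanged, and factorize the difference of
squares. This yields our main result.

\begin{theorem}
\label{th-main}
For all $M_1,M_2\ge1$ and $t\ge0$, the limit (\ref{defC}) exists and equals
\begin{equation}
C(t)=\frac{4M_1^2M_2^2}{M^2(M^2-1)^2}\;F_+(8t)\,F_-(8t),
\label{main}
\end{equation}
where
\begin{equation}
F_\pm(s)=M^2\!\int_1^\infty\!\!\dd x\int_0^1\!\dd y\,
\frac{y^{M-1}}{x^{M+1}}
\Bigl(\frac1{x-y}\pm\frac1{x+y-1}\Bigr)e^{-s(x-y)(x+y-1)} .
\label{Fpm}
\end{equation}
\end{theorem}

Eq.~(\ref{norm}) gives $F_\pm(0)=M\pm1$, so that $C(0)$ is the known variance
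of the conductance \cite{Bar94}. The ratio $C(t)/C(0)$ depends on the leads
only through $M$. For $M_1=M_2$, the prefactor in Eq.~(\ref{main}) is
$M^2/[4(M^2-1)^2]$. By Eq.~(\ref{fourpoint}), the same product also gives the
limiting covariance of the individual probabilities $|S^{(1)}_{ab}|^2$ and
$|S^{(2)}_{cd}|^2$, namely
$(\delta_{ac}-1/M)(\delta_{bd}-1/M)F_+F_-/(M^2-1)^2$.

\section{Asymptotic Behavior}
\label{asymptotics}

We write $s=8t$. The bracket in Eq.~(\ref{Fpm}) equals $(2x-1)/D$ for the
upper sign and $(2y-1)/D$ for the lower one. Differentiation removes the
denominator, and the integrals separate. For $s>0$,
\begin{equation}
F_\pm'(s)=-\alpha_\pm(s)\,\beta_\pm(s),\qquad F_\pm(\infty)=0,
\label{factor}
\end{equation}
where
\begin{align}
\alpha_+&=M\!\int_1^\infty\!\dd x\,\frac{2x-1}{x^{M+1}}\,e^{-sx(x-1)},&
\beta_+&=M\!\int_0^1\!\dd y\,y^{M-1}e^{-sy(1-y)},\nonumber\\
\alpha_-&=M\!\int_1^\infty\!\dd x\,\frac{1}{x^{M+1}}\,e^{-sx(x-1)},&
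\beta_-&=M\!\int_0^1\!\dd y\,(2y-1)\,y^{M-1}e^{-sy(1-y)}.
\label{alphabeta}
\end{align}
Upon symmetrization under $y\to1-y$, the factor $(2y-1)y^{M-1}$ becomes
non--negative. Hence $F_+$, $F_-$ and $C$ are Laplace transforms of positive
measures. In particular, $C$ is a positive, decreasing and convex function of
$t$.

\subsection{The Regular Terms for Small $t$}
\label{regular}

Let $n_0$ be the integer part of $M/2$. The functions $\beta_\pm$ are entire,
and $\alpha_\pm$ have $n_0-1$ continuous derivatives on $s\ge0$. Their Taylor
coefficients are beta integrals (for $\alpha_+$ after one integration by
parts). The coefficients of $(-s)^j$ are
\begin{align*}
\alpha_+&:\ \frac{M(M+1)\,(M-2j-2)!}{(M-j)!},&
\beta_+&:\ \frac{M\,(M+j-1)!}{(M+2j)!},\\
\alpha_-&:\ \frac{M\,(M-2j-1)!}{(M-j)!},&
\beta_-&:\ \frac{M(M-1)\,(M+j-1)!}{(M+2j+1)!}.
\end{align*}
Thus $F_\pm$ have $n_0$ continuous derivatives on $s\ge0$. Let $f_n^\pm$ be
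the coefficient of $(-s)^n$ in $F_\pm/(M\pm1)$. Then $f_0^\pm=1$, and for
$1\le n\le n_0$,
\begin{align}
f_n^+&=\frac{M^2}{n}\sum_{j+k=n-1}
\frac{(M-2j-2)!\,(M+k-1)!}{(M-j)!\,(M+2k)!},\nonumber\\
f_n^-&=\frac{M^2}{n}\sum_{j+k=n-1}
\frac{(M-2j-1)!\,(M+k-1)!}{(M-j)!\,(M+2k+1)!}.
\label{fn}
\end{align}
The coefficient of $(-s)^n$ in $C(t)/C(0)$ is
\begin{equation}
c_n=\sum_{j=0}^nf_j^+f_{n-j}^- .
\label{cn}
\end{equation}
In the lowest orders,
\[
f_1^\pm=\frac1{M\mp1},\qquad
f_2^\pm=\frac{M}{2(M\mp1)}
\Bigl[\frac1{(M\mp2)(M\mp3)}+\frac1{(M\pm1)(M\pm2)}\Bigr],
\]
and therefore
\begin{equation}
c_1=\frac{2M}{M^2-1},\qquad
c_2=\frac{3M^4-11M^2+36}{(M^2-1)(M^2-4)(M^2-9)}\quad(M\ge4).
\label{c12}
\end{equation}
For equal leads, $C(0)=M^2/[4(M^2-1)]$, and $C(0)(1-8c_1t+64c_2t^2)$ coincides
term by term with the final analytic result of GPW. Since their method is
unrelated to ours, this is an independent check of Theorem~\ref{th-main}.

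\subsection{The Singular Term}
\label{singular}

We turn to the first derivative which does not exist at $s=0$. With
$v=x(x-1)$ as integration variable,
\[
\Bigl(-\frac{\dd}{\dd s}\Bigr)^{n_0}\alpha_+
=M\int_0^\infty\dd v\;\frac{v^{n_0}}{x(v)^{M+1}}\,e^{-sv}.
\]
For large $v$, the fraction is asymptotic to $v^{-1/2}$ if $M$ is even, and to
$v^{-1}$ if $M$ is odd. For $s\to0$, the right--hand side is thus asymptotic
to $M\Lambda(s)$, with $\Lambda=\sqrt{\pi/s}$ and $\Lambda=\ln(1/s)$,
respectively. The corresponding integral for $\alpha_-$ contains the extra
factor $1/(2x-1)$ and is $o(\Lambda)$. All lower derivatives are bounded. With
$\beta_+(0)=1$ and $F_-(0)=M-1$, Leibniz' rule gives
\begin{equation}
\Bigl(-\frac{\dd}{\dd s}\Bigr)^{n_0+1}\frac{F_+F_-}{M^2-1}
=\frac{M}{M+1}\,\Lambda(s)\,\bigl(1+o(1)\bigr).
\label{topderivative}
\end{equation}
We integrate this relation $n_0+1$ times and obtain the expansion up to and
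including the first singular term.

\begin{theorem}
\label{th-small}
Let $M\ge2$, $\nu=(M+1)/2$ and $s=8t$. For $t\to0^+$,
\begin{equation}
\frac{C(t)}{C(0)}=\sum_{0\le n\le M/2}c_n\,(-s)^n
+\frac{M}{M+1}\,\sigma(s)\,\bigl(1+o(1)\bigr),
\label{small}
\end{equation}
where the $c_n$ are given by Eqs.~(\ref{fn}) and (\ref{cn}), and
\[
\sigma(s)=\Gamma(-\nu)\,s^\nu\quad(M\mbox{ even}),\qquad
\sigma(s)=\frac{(-1)^{\nu+1}}{\nu!}\,s^\nu\ln s\quad(M\mbox{ odd}).
\]
In particular, there is no $M\ge2$ for which $C$ is analytic at $t=0$.
\end{theorem}

GPW present their simulations in terms of the field difference $b$, with
$b^2=4t$. For $M=2$, Eq.~(\ref{small}) reads
\begin{equation}
C=\frac13-\frac89\,b^2+\frac{16\sqrt{2\pi}}{27}\,|b|^3+o(|b|^3).
\end{equation}
By Eq.~(\ref{topderivative}), this expansion may be differentiated twice, and
\[
\frac{\partial^2C}{\partial b^2}=-\frac{16}9+\frac{32\sqrt{2\pi}}9\,|b|+o(|b|).
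\]
The term in $|b|$ is the cusp which GPW observed in their Fig.~4.

\subsection{Comparison with the Squared Lorentzian}
\label{lorentzian}

We first let $M\to\infty$ with $s/M$ fixed. After the substitutions
$x=1+\xi/M$ and $y=1-\xi/M$, all four integrals (\ref{alphabeta}) tend to
$(1+s/M)^{-1}$. They are bounded by $\alpha_+(0)\le3$. Integrating
Eq.~(\ref{factor}) from $0$ to $s$, we find $F_\pm/M\to(1+s/M)^{-1}$. Thus
$C(t)/C(0)$ approaches $(1+8t/M)^{-2}$. This is the squared Lorentzian
$[1+(b/b_d)^2]^{-2}$ with Efetov's width $b_d=\sqrt{M/2}$ \cite{Efe95}.

Next we keep $M\ge2$ fixed and let $s\to\infty$. By Laplace's method, each of
the four integrals equals $M/s+O(s^{-2})$. Hence $F_\pm=M^2/s+O(s^{-2})$, and
\begin{equation}
\frac{C(t)}{C(0)}=\frac{M^4}{64\,(M^2-1)\,t^2}+O(t^{-3}).
\label{tail}
\end{equation}
The $b^{-4}$ decay of the squared Lorentzian therefore persists down to
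$M=2$, with an amplitude that corresponds to the width
$b_d=[M^4/(4(M^2-1))]^{1/4}$. For $M=2$, $4$ and $10$ this width is $1.07$,
$1.44$ and $2.24$. The widths which GPW obtained by fitting their simulated
curves are $1.10$, $1.44$ and $2.20$.

\section{Summary and Conclusions}
\label{conclusions}

For the GUE model of a chaotic microstructure with ideal leads, we have
determined the limiting joint distribution of the scattering matrices at two
values of the magnetic field. The average of every character of
$U=S^{(1)\dagger}S^{(2)}$ is a determinant of double integrals. For the
conductance this determinant has dimension two, and the autocorrelation
function takes the product form (\ref{main}).

The exact formula accounts for two observations of GPW. The function $C$
shares its $b^{-4}$ tail with a squared Lorentzian for every $M\ge2$. It
nevertheless contains a term $|b|^{M+1}$ at the origin, multiplied by
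$\ln|b|$ if $M$ is odd. This term arises from the slow decay of the weight
$x^{-M-1}$ in Eq.~(\ref{Fpm}), and it moves to higher order as channels are
added.

Our proof uses unitary symmetry through the determinantal form of the
characters, and it is restricted to two values of the field. It says nothing
about the orthogonal ensemble or the crossover between the two symmetry
classes. Tunnel barriers replace both $K$--matrices by $X^{1/2}KX^{1/2}$, with
a fixed positive matrix $X$. The joint distribution in that case is the image
of the one in Theorem~\ref{th-joint} under an explicit map, but the product
formula (\ref{main}) has been derived for ideal leads only.

\section{Appendices}

\subsection{Moments of the Trace of the Resolvent}
\label{app-trace}

Let $A$ be a fixed Hermitean matrix, $\alpha=\|A\|_{HS}/N$, and $p\ge2$ an
integer. We show that the average over $H$ obeys
\begin{equation}
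\Bigl(\overline{|\tr G|^{2p}}\Bigr)^{1/2p}\le c\,(1+\alpha),
\label{tracebound}
\end{equation}
where $c$ depends only on $p$, $M$ and $\eta$. The argument is a moment
estimate by Gaussian integration by parts, as used for resolvents in
Refs.~\cite{KKP96,Lee18}.

We put $G_0=(NH+A-i\eta)^{-1}$ and $m=\tr G_0$. The difference $G-G_0$ has
rank at most $M$ and norm at most $2/\eta$. It therefore suffices to estimate
$m$. We have $|m|\le N/\eta$ and $\|G_0\|_{HS}^2\le|m|/\eta$. The identity
$\tr(HG_0)=1-\tr(AG_0)/N+i\eta m/N$ then gives
\[
|\tr(HG_0)|\le2+\alpha\,(|m|/\eta)^{1/2}.
\]
For a polynomial $\phi(m,m^*)$, integration by parts yields
\[
\overline{\tr(HG_0)\,\phi}=-\overline{m^2\phi}
-\overline{\frac{\partial\phi}{\partial m}\tr G_0^3}
-\overline{\frac{\partial\phi}{\partial m^*}\tr\bigl(G_0G_0^{\dagger2}\bigr)} .
\]
The last two traces are bounded in magnitude by
$\|G_0\|\,\|G_0\|_{HS}^2\le|m|/\eta^2$. With $\phi=m^{p-2}(m^*)^p$ we obtain
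\[
\overline{|m|^{2p}}\le\Bigl(2+\frac{2p}{\eta^2}\Bigr)\overline{|m|^{2p-2}}
+\frac{\alpha}{\sqrt\eta}\;\overline{|m|^{2p-3/2}} .
\]
By H\"older's inequality, $z=(\overline{|m|^{2p}})^{1/2p}$ satisfies
$z^2\le2+2p/\eta^2+\alpha\sqrt{z/\eta}$. This implies
Eq.~(\ref{tracebound}).

\subsection{Character Expansion of the Weight}
\label{app-char}

The Fourier coefficients of $|1+z|^{2\varepsilon}$ on the unit circle are
\[
\gamma_m=\frac{\Gamma(1+2\varepsilon)}
{\Gamma(1+\varepsilon+m)\,\Gamma(1+\varepsilon-m)}.
\]
Weyl's integration formula and Andr\'eief's identity give
$\int f_L\,\chi_k^*=\det[\gamma_{k_i-j}]$, with $i,j=0,\dots,L-1$. For each
such $j$,
\[
\frac{\gamma_{m-j}}{\omega_L(m)}=\Gamma(1+2\varepsilon)\,
\frac{\Gamma(1+\varepsilon+m)}{\Gamma(1+\varepsilon+m-j)}\,
\frac{\Gamma(L+\varepsilon-m)}{\Gamma(1+\varepsilon+j-m)}
\]
is a polynomial in $m$ of degree $L-1$. The determinant is therefore equal to
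$\Delta(k)\prod_i\omega_L(k_i)$ times a factor independent of $k$. The choice
$k=o$ fixes that factor and gives Eq.~(\ref{expansion}).

\subsection{Normalization of the Hook Weights}
\label{app-int}

We write $\mu=\mu^M_{pq}=u(x)v(y)/(x-y)$, with $u=(x-1)^px^{-M-1-p}$ and
$v=(1-y)^qy^{M-1-q}$. Then
\[
[x(x-1)u]'=[(1-M)x+M+p]\,u,\qquad [y(y-1)v]'=[(M+1)y-M+q]\,v .
\]
Together with $x(x-1)-y(y-1)=(x-y)(x+y-1)$, this gives
\begin{equation}
\partial_x[x(x-1)\mu]+\partial_y[y(y-1)\mu]=(p+q+1)\,\mu-M\,uv .
\end{equation}
Both terms on the left are integrable, because $x-1$ and $1-y$ do not exceed
$x-y$. The first integrates to zero over $x$ for each $y<1$, and the second
integrates to zero over $y$ for each $x>1$. Hence
\[
(p+q+1)\iint\mu=M\;\frac{p!\,(M-1)!}{(M+p)!}\;\frac{q!\,(M-1-q)!}{M!}
=\frac1{\cN^M_{pq}},
\]
which is Eq.~(\ref{norm}).

\begin{thebibliography}{99}
\bibitem{Mar92}
C.M. Marcus, A.J. Rimberg, R.M. Westervelt, P.F. Hopkins, and A.C. Gossard,
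Phys. Rev. Lett. 69 (1992) 506
\bibitem{Jal90}
R.A. Jalabert, H.U. Baranger, and A.D. Stone, Phys. Rev. Lett. 65 (1990) 2442
\bibitem{Efe95}
K.B. Efetov, Phys. Rev. Lett. 74 (1995) 2299
\bibitem{Fra95}
K. Frahm, Europhys. Lett. 30 (1995) 457
\bibitem{GPW}
P.-B. Gossiaux, Z. Pluha\v r, and H.A. Weidenm\"uller,
{\em Magnetoconductance Autocorrelation Function for Few--Channel Chaotic
Microstructures}, arXiv:cond-mat/9803362 (1998)
\bibitem{Mac94}
A.M.S. Mac\^edo, Phys. Rev. E 50 (1994) R659
\bibitem{Fyo97}
Y.V. Fyodorov and H.-J. Sommers, J. Math. Phys. 38 (1997) 1918
\bibitem{BFB99}
P.W. Brouwer, K.M. Frahm, and C.W.J. Beenakker, Waves Random Media 9 (1999)
91, arXiv:cond-mat/9809022
\bibitem{Bro97}
P.W. Brouwer, S.A. van Langen, K.M. Frahm, M. B\"uttiker, and C.W.J.
Beenakker, Phys. Rev. Lett. 79 (1997) 913
\bibitem{Nov16}
M. Novaes, {\em Energy--dependent correlations in the $S$--matrix of chaotic
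systems}, arXiv:1607.03168; {\em Semiclassical approach to $S$ matrix energy
correlations and time delay in chaotic systems}, arXiv:2202.08609
\bibitem{Fyo26}
Y.V. Fyodorov and D.V. Savin, {\em Random Matrix Theory for Chaotic Wave
Scattering and Transport}, arXiv:2606.10957 (2026)
\bibitem{Cha06}
S. Chatterjee, Ann. Probab. 34 (2006) 2061
\bibitem{Bro96}
P.W. Brouwer and C.W.J. Beenakker, Phys. Rev. B 54 (1996) R12705
\bibitem{Pol03}
M.L. Polianski and P.W. Brouwer, J. Phys. A 36 (2003) 3215,
arXiv:cond-mat/0208408
\bibitem{Ner02}
Yu.A. Neretin, Duke Math. J. 114 (2002) 239, arXiv:math-ph/0010014
\bibitem{Ols03}
G. Olshanski, J. Funct. Anal. 205 (2003) 464, arXiv:math/0109193
\bibitem{Osi12}
A.A. Osinenko, J. Math. Sci. 181 (2012) 886
\bibitem{BOS06}
A. Borodin, G. Olshanski, and E. Strahov, Adv. Appl. Math. 37 (2006) 209
\bibitem{Aiz17}
M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, Commun. Contemp.
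Math. 19 (2017) 1750028, arXiv:1509.01799
\bibitem{FKN13}
Y.V. Fyodorov, B.A. Khoruzhenko, and A. Nock, J. Phys. A 46 (2013) 262001,
arXiv:1304.4368
\bibitem{Bar94}
H.U. Baranger and P.A. Mello, Phys. Rev. Lett. 73 (1994) 142
\bibitem{KKP96}
A.M. Khorunzhy, B.A. Khoruzhenko, and L.A. Pastur, J. Math. Phys. 37 (1996)
5033
\bibitem{Lee18}
J.O. Lee and K. Schnelli, Probab. Theory Relat. Fields 171 (2018) 543
\end{thebibliography}

\end{document}
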